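# Finite Restricted Games for Poker with Unlimited Raises

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-oracle algorithms work well when a small restricted game contains an equilibrium of a much larger game. We ask whether one finite restricted game can solve a poker game for all large limits on the number of raises at once. We study this question for the last betting round.

The answer is positive if each player holds one ranked card from a finite pack and there are finitely many raise sizes. Beyond a threshold that depends only on the pack and the sizes, further raises in the last round are worth exactly nothing. The answer is negative for general decks. We give a one-round game with two hands per player whose value is $(96/\sqrt e-17)/25$, and in which no strategy with boundedly many raises is optimal.

For one round with one raise size, we also show that the worst-case error of keeping $R$ raises, over all finite decks, is $\Theta(1/R^2)$. If the $k$-th raise has size $k^\alpha$ with $\alpha\ge0$, the values of the capped one-round games converge for every finite deck if and only if $\alpha\le2$.

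## 1. Introduction

Large extensive-form games can often be solved by considering a small part of the game tree. The sequence-form double-oracle algorithm of Bošanský, Kiekintveld, Lisý, and Pěchouček (2014) searches for such a part, called a *restricted game*. One of their poker experiments has a notable outcome. When the cap on raises grows from four to five, the full linear program runs out of memory, while the running time of their algorithm hardly changes. They conjecture that long sequences of actions favor the algorithm.

We focus on a different possibility: the added part of the tree may be irrelevant. Is there a finite restricted game that contains an exact equilibrium for every larger cap, and hence for the infinite game with no cap? If not, how much is lost by keeping only $R$ raises? Arguments based on discounting do not apply, since the stakes increase along a play. Bluffing is a second difficulty, because a hand that is almost certainly beaten may still have a reason to raise.

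We obtain three results.

1. **Exact restricted games.** Suppose that each player holds one ranked card from a finite pack, the earlier rounds are capped, and the last round has finitely many raise sizes. Then both players have optimal strategies with boundedly many raises (Theorem 5.4). This covers the second round of the poker games of Bošanský et al., with any pack and any number of sizes.
2. **An obstruction.** If hands can beat each other in a cycle, no finite restricted game need suffice, even with one round and one raise size (Theorem 6.2).
3. **The worst-case error.** Consider one round with an arbitrary finite deck, in which raise $k$ has size $k^\alpha$. For $0\le\alpha<2$, the worst-case error of keeping $R$ raises is $\Theta(R^{\alpha-2})$. The error still vanishes for $\alpha=2$. For $\alpha>2$, and for pot-size raises, the capped values need not converge (Theorems 5.2 and 6.1).

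After the related work and the definitions, we describe a procedure that truncates a strategy without using the deck. We then prove the positive results and construct the decks that show their limits.

## 2. Related Work

The closest work is by Zhang and Sandholm (2020). They computed exact finite certificates for uncapped Leduc poker with 5, 9, and 13 ranks and fixed raise sizes. Their search never went beyond twelve consecutive raises, and they suggested that longer raising is never optimal in these games. Their algorithm assumes that a finite certificate exists. Their computations cover both rounds of particular games, whereas Theorem 5.4 covers the last round for every pack and every finite set of sizes. Theorem 6.2 shows that their assumption can fail in limit poker with a finite deck.

Several special models with unlimited raises have been solved. Miao (2014) studies additional raises in three-card poker. Cutler (1975) and Chen and Ankenman (2006) treat independent uniform hands. Schmid, Moravčík, and Hladík (2014) bound the number of actions needed at a decision point, which limits the width of a restricted game but not its depth. Gurel-Gurevich (2007) gives a stopping game with incomplete information that has no value. Theorem 6.1 finds a related failure under poker rules.

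We borrow two techniques. Comparing values by applying randomized maps to the strategies of both players is adapted from the comparison of information structures (Pęski, 2008; Gensbittel, Pęski, & Renault, 2019). We also use the following theorem of Mills (1956). For matrices $A$ and $A'$, the right derivative of $\mathrm{val}(A+\theta A')$ equals $\max_x\min_y x^\top A'y$, where $x$ and $y$ range over the optimal strategies of $A+\theta A'$.

## 3. Technical Background

### 3.1 Betting Rounds and Decks

A *deck* is a finitely supported distribution of triples $(s,t,w)$. Player 1 observes the hand $s$, player 2 observes the hand $t$, and $w\in\{-1,0,1\}$ is the result of a showdown for player 1.

Both players start a round having contributed an ante $c>0$. Player 1 checks or bets. After a check, player 2 bets or checks, and a second check leads to a showdown. The bet counts as raise number 1. A player facing a raise may:

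- *fold* and lose her contribution;
- *call*, which matches the opponent's contribution and leads to a showdown;
- *raise*, which exceeds the opponent's contribution by a permitted size.

At a showdown, player 1 receives $w$ times the common contribution. If raise $k$ has size $b_k$, the *stake* after it is $S_k=c+b_1+\dots+b_k$.

### 3.2 Card Games

In a *card game*, each player is dealt one private card from a finite pack. Finitely many capped betting rounds and public cards follow. The game ends with a round whose raise sizes form a finite set $B$ of positive numbers. The public cards determine a strict ranking of the card types, the higher type wins, and equal types tie.

Number the types by rank, and condition on a public history that leads to the last round. Under any strategies, the hands then have a distribution of the form
$$\Pr(s,t)\propto p(s,t)\,\pi_1(s)\,\pi_2(t),\qquad p(s,t)=\begin{cases}1&s\ne t\\ \tau_s&s=t,\end{cases}\tag{1}$$
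and $w=\operatorname{sign}(s-t)$. Here $\tau_s=1-1/n_s$ if $n_s\ge1$ copies of type $s$ are not public. A pack gives only finitely many vectors $\tau$.

### 3.3 Restricted Games

From now on, raises are counted in the last round. Let $V_R$ be the value when at most $R$ raises are allowed.

In the game with no cap, let $L_R$ be the most that player 1 can guarantee without making a raise numbered above $R$. Let $U_R$ be the corresponding upper bound guaranteed by player 2. Both are values of finite restricted games, since play stops after raise $R+1$ at the latest. We have
$$L_R\le V_{R'}\le U_R\qquad\text{for all }R'\ge R.\tag{2}$$

The *error* of keeping $R$ raises is $\Delta_R=U_R-L_R$. The strategies attaining $L_R$ and $U_R$ form a $\Delta_R$-equilibrium for every cap $R'\ge R$, and also with no cap.

## 4. Truncating a Strategy

In this section there is one round, the deck is arbitrary, and $b_k=k^\alpha$ with $0\le\alpha\le2$. Standard limit betting is the case $\alpha=0$.

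Fix a hand and the identity of the player who bets first. A pure strategy then reduces to a *plan*. The *level* $a\ge2$ of a plan is the number of the first raise that the player declines to make. The plan ends by either calling or folding. Opposing plans have levels of opposite parity. We treat a plan that never stops as a calling plan of some level above $R+4$.

We define a randomized map $\psi$ on plans that removes all raises above $R$. Informally, it stops at a random level, with probabilities that oscillate according to the distance from the intended level. The oscillation cancels the advantage of raising last.

Let $R\ge3$ and $m=\lfloor(R-1)/2\rfloor$. Define
$$T_k=\delta\max\{0,\;m-|k-m-2|\},\qquad \Lambda_k=\min\{T_{k-1},T_k,T_{k+1}\},$$
$$d_k=T_k/b_k,\qquad \lambda_k=\Lambda_k/b_{k+1},\qquad p_k=\sum_{l\ge k}d_l .$$
We choose $\delta$ so that $\sum_k d_k=1$. The sequence $T$ vanishes outside $[3,R]$, and
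$$\delta=O\Big(1\Big/\sum_{k\le R}k^{1-\alpha}\Big).\tag{3}$$

A plan of level $a$ is transformed in two stages.

**Stage 1.** Make each own raise $k\le a-2$ with total probability
$$p_{k+1}+\xi_k,\qquad \xi_k=(-1)^{(a-k)/2}\frac{\Lambda_k}{b_k+b_{k+1}},$$
and call when stopping early. Since $|\xi_k|\le\min\{d_k,d_{k+1}\}$, these probabilities are nonnegative and nonincreasing. They equal 1 for $k\le2$. Level $a$ keeps probability at least $p_a$.

**Stage 2.** Redistribute the probability of level $a$.

- For a calling plan, move $\lambda_a$ to calling at level $a-2$ and $\lambda_a$ to calling at level $a+2$.
- For a folding plan, move $2\lambda_a$ to calling at level $a-2$. At level $a$, fold with total probability $\max\{0,p_a-\frac72d_a\}$ and call with the remainder.

Stage 2 is feasible because $\lambda_a\le\min\{d_{a-1},d_a,d_{a+1}\}$. The result makes no raise above $R$. To transform a strategy, we transform its plans and keep its opening decisions.

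## 5. Theoretical Results

We first bound the error of the truncation, and then show that the error $\Delta_R$ eventually vanishes in card games.

### 5.1 Arbitrary Decks

In this subsection, implied constants depend only on $\alpha$, and $X\approx Y$ means $X-Y=O(\delta)$.

**Lemma 5.1** *For every showdown result, every plan $P$ of player $i$, and every opposing plan $P'$,*
$$u_i(\psi P,P')\ge u_i(P,\psi P')-O(\delta).$$

**Proof** The game is zero-sum, so the inequality is the same for both players. We may therefore assume that the levels satisfy $a<a'$. Let $w$ be the showdown result for $i$, and put $T=T_a$.

We use two estimates. First, $T_k\le\delta k$ and $b_{k+1}/b_k=1+O(1/k)$. Hence $T_k$, $\Lambda_k$, $b_ld_k$, $b_l\lambda_k$, and $2b_l|\xi_k|$ are all $\approx T$ when $k,l=a+O(1)$.

Second, if $f$ is one of the sequences $(T_k)$ and $(\Lambda_k)$, and $h\in\{1,2\}$, then
$$\sum_{j\ge0}(-1)^jf_{k-jh}\approx f_k/2.\tag{4}$$
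Indeed, twice the sum minus $f_k$ is the alternating sum of the differences $f_{k-jh}-f_{k-jh-h}$. Pairing consecutive terms bounds it by the total variation of these differences, which is $O(\delta)$.

Let $N$ and $N'$ be the expected stakes under $(\psi P,P')$ and $(P,\psi P')$, counting any stop at level $l$ as stake $S_{l-1}$. A raise of the transformed plan and the opponent's re-raise, if there is one, have the same probability. Also, $b_{k+1}p_{k+1}=b_{k+1}p_{k+2}+T_{k+1}$. After Stage 1 this gives
$$\begin{aligned}N-N'={}&(T_{a-1}-T_{a-2}+\cdots)-(\Lambda_{a-2}-\Lambda_{a-4}+\cdots)\\&\pm\Big(\frac{b_{a-1}\Lambda_{a-1}}{b_{a-1}+b_a}-(\Lambda_{a-3}-\Lambda_{a-5}+\cdots)\Big).\end{aligned}$$
By (4), each of the four terms is $\approx T/2$, so $N\approx N'$.

Put $r=0$ if $a'>a+1$. If $a'=a+1$, put $r=1$ when $P'$ calls and $r=2$ when it folds. Stage 2 changes $N'$ by $\approx-rT$. For a player with showdown result $w$, folding instead of calling at level $l$ changes the payoff by
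$$-wb_{l-1}-(1+w)S_{l-2}.\tag{5}$$

*Case 1: $P$ calls.* Stage 2 changes $N$ by $\approx0$ if $r=0$, and by $\approx-T$ otherwise. If $r\le1$, nobody folds, and the difference of the payoffs is $w(N-N')\approx0$. If $r=2$, then $N-N'\approx T$, and $P'$ folds against $\psi P$ with probability $\lambda_a$. By (5), this adds at least $-w\lambda_ab_a\approx-wT$ to the payoff of $i$, as required.

*Case 2: $P$ folds.* Now $N-N'\approx(r-4)T$. The probabilities that $i$ folds under the two profiles are
$$q=\max\{0,p_a-\tfrac72d_a\},\qquad q'=p_a+\xi'_{a-1}-r\lambda_{a+1},$$
where $\xi'$ belongs to $P'$. We have $q'\ge\max\{0,p_a-3d_a\}\ge q$. By (5), the difference of the payoffs is
$$w(N-N')+(q'-q)\big(wb_{a-1}+(1+w)S_{a-2}\big).$$
This is affine in $w$, so it suffices to consider $w=\pm1$.

For $w=-1$, the claim follows from $(q'-q)b_{a-1}\le(4-r)T+O(\delta)$.

For $w=1$, the difference is at least $-4T+2(q'-q)S_{a-2}-O(\delta)$. If $p_a\ge\frac72d_a$ and $S_{a-2}\ge4b_a$, then $q'-q\ge d_a/2$ and the claim follows. In the other cases $T=O(\delta)$, which also suffices. Indeed, $S_{a-2}<4b_a$ forces $a=O(1)$, while $p_a<\frac72d_a$ gives
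$$\tfrac72T>b_a(d_a+\dots+d_{a+3})\approx4T.\qquad\square$$

**Theorem 5.2** *Consider one round with any finite deck, any ante, and $b_k=k^\alpha$. Then $\Delta_R=O(R^{\alpha-2})$ for $0\le\alpha<2$, and $\Delta_R=O(1/\log R)$ for $\alpha=2$. The constants depend only on $\alpha$. In particular, $V_R$ converges for these $\alpha$.*

**Proof** Let $x$ be optimal for player 1 in the restricted game defining $U_R$. For every strategy $y$ of player 2, the strategy $\psi y$ is allowed in that game. Averaging Lemma 5.1 over hands and plans gives
$$u_1(\psi x,y)\ge u_1(x,\psi y)-O(\delta)\ge U_R-O(\delta).$$
Thus $L_R\ge U_R-O(\delta)$. The theorem follows from (2) and (3). □

### 5.2 Card Games

The next lemma says that in equilibrium only equal hands raise each other for long. Its bound must be uniform in $\pi_1$ and $\pi_2$, because earlier betting can make a hand arbitrarily unlikely.

**Lemma 5.3** *Fix the number of ranks $n$, a vector $\tau\in[0,1]^n$, and a finite set of sizes $B$. There is $K_0$ with the following property. Take a round with a deck of the form (1), any ante, and any cap, where the sizes of the last permitted raise may be scaled by factors in $[0,1]$. In every Nash equilibrium, the probability that $s\ne t$ and at least $K_0$ raises are made is zero.*

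**Proof** Suppose otherwise. For an equilibrium, let $K$ be the largest number of raises made with positive probability by unequal hands. Take a sequence of games and equilibria with $K\to\infty$. In each, fix a history attaining $K$, and let $C\to\infty$ be its stake.

Asymptotic notation refers to this sequence. We pass to subsequences so that discrete choices are constant and the quantities we compare converge, possibly to infinity.

We examine the raises $k\in[K-100n^2|B|,\,K-2]$ of the fixed history. We will shorten this interval by factors of $n$, $n$, and $|B|$, and discard a few indices at its ends without comment. After more than $K$ raises the hands are equal, so nobody folds. Hence every continuation from this interval that has positive probability ends with payoff $0$ or $\pm(C+O(1))$.

The *range* of a raise by player $i$ assigns to hand $s$ the product of $\pi_i(s)$ and the probability of her actions up to and including that raise. We normalize ranges to total mass 1, and write $z_k$ for the range of raise $k$. Notation such as $y(>s)$ denotes a sum of masses. Payoffs of hand $s$ against a range $y$ are weighted by $p(s,t)y(t)$. In equilibrium, each hand in a range maximizes its weighted payoff.

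*Basic estimates.* Consider any raise in reply to $y=z_{k-1}$, with size $b$ and range $x$, and let $x(s)>0$. We use the following notation:

- $G(s)\ge0$ is the gain of $s$ from this raise over calling.
- $y^\circ(t)$ is the mass of $t$ that does not fold at once.
- $F_t(s)$ is the mass of $t$ that eventually folds against $s$.

Against a lower hand, the raise gains nothing if that hand folds at once, and at most $O(1)$ otherwise. Against a higher hand, it loses at least $b$ unless that hand folds. Thus
$$G(s)\le O(y^\circ(<s))-b\,y(>s)+O(C)\sum_{t\ge s}p(s,t)F_t(s).\tag{6}$$

If $t$ folds against a range $x'$, then calling is no better, so $Cp(s,t)x'(s)=O(x'(>t))$ for $s\le t$. Summing over the histories where $t$ folds gives
$$C\,p(s,t)\,x(s)F_t(s)=O\Big(\sum_{s'>t}x(s')F_t(s')\Big).\tag{7}$$

Hand $s$ can imitate a hand $s'>t$ in $x$, calling instead of folding and instead of any raise above $K$. This gains at least $\Omega(C)p(s,t)F_t(s')-O(y(>s))$, which cannot exceed $G(s)$. Substituting in (7), we obtain for all $t\ge s$
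$$C\,p(s,t)F_t(s)=O\Big(\frac{x(>t)}{C\,x(s)}\Big)\big(G(s)+y(>s)\big).\tag{8}$$

*Step 1: the ranges concentrate on one rank.* Call $s$ *heavy* in $x$ if $Cx(s)\to\infty$. For a heavy hand, (6) and (8) give
$$G(s)+y(>s)=O(y^\circ(<s)).\tag{9}$$
Let $j_k$ be the lowest heavy rank in $z_k$. If $j_k\le j_{k-1}$, then $z_{k-1}(<j_k)=O(1/C)$. By (9), $z_{k-1}(j_k)=1-O(1/C)$, and so $j_k=j_{k-1}$.

Therefore $j_k$ is nondecreasing. On a subinterval it equals some $j$, and there $z_k(j)=1-O(1/C)$.

Call ranks below $j$ *low* and ranks above $j$ *high*. Let $h_k=z_k(>j)$. Let $\ell_k$ be the low mass of $z_k$ that does not fold at once to raise $k+1$. By (9),
$$h_k=O(\ell_k).\tag{10}$$

*Step 2: one low rank persists.* Consider a raise in reply to $z_{k-1}$, and a low hand $s$ with $x(s)>0$ and $x(>j)=O(x(s))$. Folds by low hands contribute $O(1)$ to (6). Then (8) implies $G(s)=O(1)$ and
$$C\,F_t(s)=o(1)\qquad\text{for }t\ge j.\tag{11}$$
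Call a low hand *visible* in a range if its mass is $\Theta(1/C)$. Since $G(s)\ge0$, (6) and (11) require a visible hand $t\ge s$ in $z_{k-1}$ with $p(s,t)>0$.

Unequal hands reach the end of the history. By (10), one of any two consecutive ranges therefore contains a low hand, and the preceding paragraph applies to its most likely low hand. Moving backwards, every earlier range in the interval has a visible hand.

Let $\rho_k$ be the highest visible rank in $z_k$. The same paragraph gives $\rho_k\le\rho_{k-1}$, with equality only if $\tau_{\rho_k}>0$. On a subinterval, $\rho_k=\rho$ is constant and $\tau_\rho>0$.

*Step 3: this rank almost always folds.* Let $a_k=\lim\tau_\rho Cz_k(\rho)>0$. Consider a raise of size $b$ in reply to $z_{k-1}$, with $x(\rho)>0$ and $x(>j)=O(x(\rho))$. Let $\gamma$ be the limit of the raiser's expected payoff divided by $C$, when both players hold $\rho$.

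Other low hands contribute at most $o(1)$ to $G(\rho)$, since they are lower than $\rho$ or have mass $o(1/C)$. By (11), hands $t\ge j$ contribute at most $-b+o(1)$. Hence
$$a_{k-1}\gamma\ge b.\tag{12}$$

This applies to raise $k$. It also applies to each re-raise that $\rho$ makes with probability $\Omega(1)$, so such a re-raise favors its maker when both players hold $\rho$. Consequently, for raise $k$ we have $\gamma\le\phi_k$, where $\phi_k$ is the limiting probability that $\rho$ folds to it at once.

In particular, $\phi_k>0$. Comparing this fold with a call gives $a_k+2\lim Cz_k(<\rho)\le b_k$. Together with (12),
$$b_{k+1}\le a_k\phi_{k+1}\le a_k+2\lim Cz_k(<\rho)\le b_k .$$
The sizes are nonincreasing, so they equal some $b$ on a subinterval. There $a_k=b$ and $\phi_k=1$, and $\rho$ is the only visible hand. Using (10),
$$\ell_k=o(1/C),\qquad h_k=o(1/C).\tag{13}$$

Let $f_k>0$ be the probability that $j$ makes raise $k$ when facing raise $k-1$. The ratio of $\rho$ to $j$ is $\Theta(1/C)$ in both $z_{k-2}$ and $z_k$. So $\rho$ makes this raise with probability $\Theta(f_k)$, and
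$$\ell_{k-2}=\Omega(f_k/C).\tag{14}$$

*Step 4: rank $j$ almost always calls.* Facing raise $k-1$, hand $j$ does not fold, because it beats mass $\Theta(1/C)$ and loses to mass $o(1/C)$. By raising any size $b'\in B$ and then calling, it gains at least
$$b'\,y^\circ(<j)-O(h_{k-1}),\tag{15}$$
where $y^\circ$ refers to that raise.

Suppose that $j$ makes some raise with probability $\Omega(1)$. By (13), the other hands in its range have mass $o(1/C)$. A low hand that does not fold at once thus gains at most $o(1)$ from them, compared with folding. Its choice is optimal, so it loses at most $o(1)$ against $j$, again compared with folding. This has two consequences.

First, low hands contribute at most $o(1)\,y^\circ(<j)$ to $G(j)$. Second, these hands have matched the raise, so they must make $j$ fold with probability $\Omega(1/C)$. Inequality (7), with the roles of the players exchanged, then gives $y^\circ(<j)=O(h_{k-1})$.

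Treating the hands $t\ge j$ as in (6) and (8), we obtain $G(j)\le-\Omega(h_{k-1})$. Hence $G(j)=h_{k-1}=0$. But then (14) and (15) show that raise $k$ has a positive gain, a contradiction.

So $j$ calls with probability $1-o(1)$, and none of its raises has a positive gain. Applying (15) to raise $k$ gives
$$0<\ell_{k-1}=O(h_{k-1}).\tag{16}$$

*Step 5: the contradiction.* Recall that folding to raise $k-1$ is optimal for $\rho$.

Suppose that $B$ contains some $b'<b$. Let $\phi$ be the limiting probability that the opponent's $\rho$ folds to this raise. Hand $\rho$ can make the raise and fold to any re-raise. In the limit this improves on folding by at least $2b\phi-b-b'$, so $\phi<1$. Then (13) and (15) give $j$ a positive gain, contrary to Step 4.

Suppose that $B$ contains some $b'>b$. By (16), $z_k$ contains a high hand. By (13) and Step 4, this hand gains at most $b+o(1)$ from raise $k$. Raising by $b'$ is no better, so the opponent's $j$ folds to that raise with probability $\Omega(1)$. Hand $\rho$ would then gain $\Omega(C)$ by making it, a contradiction.

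Thus $B=\{b\}$. Every high hand gains at least $b-o(1)$ by raising, so all high hands in $z_{k-2}$ make raise $k$. By (16) and (14),
$$h_k=\Theta(h_{k-2}/f_k)=\Omega(\ell_{k-2}/f_k)=\Omega(1/C),$$
which contradicts (13). □

**Theorem 5.4** *For every finite pack and finite set of sizes $B$, there is $R_0$ such that every card game with this pack and these last-round sizes has $\Delta_R=0$ for all $R\ge R_0$. One strategy profile is therefore an exact Nash equilibrium for all last-round caps $R\ge R_0$, and for the game with an uncapped last round.*

**Proof** Let $R_0$ be the largest $K_0$ from Lemma 5.3 over the vectors $\tau$ of the pack, and let $R\ge R_0$. For $\theta\in[0,1]$, define a game with cap $R+1$. The size of raise $R+1$ is multiplied by $\theta$ if player 1 makes it, and by $1-\theta$ if player 2 makes it. Let $v(\theta)$ be the value of this game.

A raise of size zero can be answered by a call, so allowing it has the same value as forbidding it. Thus $v(0)=L_R$ and $v(1)=U_R$.

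The payoffs are affine in $\theta$. By the theorem of Mills, the right derivative of $v$ is the expected derivative of the payoff under some equilibrium. The payoff depends on $\theta$ only when unequal hands make $R+1$ raises. An equilibrium induces an equilibrium in every last round that it reaches with positive probability. By Lemma 5.3, the event in question has probability zero.

The continuous function $v$ has right derivative zero, and so $L_R=U_R$. □

## 6. Worst-Case Decks

Both constructions use two hands per player. The hands $s,t\in\{-1,1\}$ are independent, and matching hands favor player 1.

### 6.1 Lower Bounds on the Error

**Theorem 6.1** *Consider one round with a fixed ante.*

1. *Let $b_k=k^\alpha$ with $0\le\alpha<2$. For every $R$ there is a deck with two hands per player and $\Delta_R=\Omega(R^{\alpha-2})$.*
2. *Let $b_k=k^\alpha$ with $\alpha>2$, or let the raises be pot-sized, so that $b_k=2S_{k-1}$. There is one deck with two hands per player for which $V_R$ does not converge.*

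**Proof** Let both hands have mean $v\le1/2$. Let $w=\pm1$ have conditional mean $\kappa st$, where $\kappa=\inf_kS_{k-1}/S_k>0$. Folding is then never better than calling. Define
$$v_0=v_1=v,\qquad v_{k+1}=-\frac{b_k}{b_{k+1}}v_{k-1},$$
and choose $v$ so that $\sum_{k\le R+1}|v_k|=1/8$.

Consider a strategy that never folds and makes its raise $k$ so that the mass of hand $1$ minus the mass of hand $-1$ is $v_k$. To pass from $v_{k-1}$ to $v_{k+1}$, it calls with mass $|v_{k-1}|+|v_{k+1}|$ of one hand. This is feasible, since the total calling mass is at most $1/4$ and each hand starts with at least that much.

Fix the opponent's hand. Her raise $k$ and the reply $k+1$ together change the expected payoff by
$$\pm\kappa\,(b_kv_{k-1}+b_{k+1}v_{k+1})=0 .$$
If the cap is even, player 2 checks after a check and answers every raise in this way. The value is then at most $\kappa cv^2$. If the cap is odd, player 1 always bets and answers every raise. The value is then at least $\kappa(c+b_1)v^2$. Applying (2) to the caps $R$ and $R+1$ gives $\Delta_R\ge\kappa b_1v^2$.

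For $b_k=k^\alpha$, the inequality $k/(k+1)\le\sqrt{k/(k+2)}$ gives $|v_k|\le2^{\alpha/2}v\,(k+1)^{-\alpha/2}$. If $\alpha<2$, then $v=\Omega(R^{\alpha/2-1})$, which proves the first part.

In the second part, $\sum_k|v_k|/v$ is finite. For pot-size raises this holds because $b_k/b_{k+1}=1/3$. One positive $v$ then works for all caps, and the odd and even values stay at least $\kappa b_1v^2$ apart. □

### 6.2 A Game with No Finite Solution

**Theorem 6.2** *Consider one round with ante 3 and raise size 2. Let each hand equal $1$ with probability $4/5$, and let $w=st$. The game with no cap has value*
$$V=\frac{96\,e^{-1/2}-17}{25},$$
*and $L_R<V<U_R$ for every $R$.*

**Proof** We construct an equilibrium in which each bluff becomes the stronger hand two raises later.

Call hand $1$ of player 2 *strong* at step 0. For the player who makes raise $k$, the strong hand at step $k$ is the one that beats the strong hand at step $k-1$. Her other hand is *weak*. Each hand alternates between the two roles.

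Raise $k$ will be made with strong mass $\mu_k$ and weak mass $\nu_k$, where
$$\mu_0=\mu_1=\tfrac45,\qquad \nu_0=\tfrac15,\qquad \nu_k=\frac{\mu_k}{2k+2}\ \ (k\ge1),\qquad \mu_{k+2}=\nu_k .$$
Put $g_k=\mu_k-\nu_k$ and $\eta_k=g_{k-1}-g_{k+1}$. Since $g_{k+1}\le\nu_{k-1}\le g_{k-1}/3$, we have $\eta_k\ge\eta_{k+2}\ge0$. The equations
$$(2k+2)f_k=\eta_k-\eta_{k+2}+f_{k+2}\qquad(k\ge1)$$
define a contraction of $\prod_k[0,\eta_k]$, so they have a solution in this set.

Player 1 always bets, and player 2 checks after a check. Facing raise $k$, a player always raises with the hand that is strong at step $k+1$. With her other hand she raises with mass $\nu_{k+1}$, folds with mass $f_k$, and calls with the rest. This is feasible because $f_k+\nu_{k+1}\le g_{k-1}+\nu_{k-1}=\mu_{k-1}$.

Against raise $k$, calling improves on folding by $(4k+4)\nu_k-2\mu_k=0$ for the hand that is weak at step $k+1$. For the other hand, calling is strictly better. It remains to compare calling plans.

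Compare stopping at level $k$ with making raise $k$ and calling the reply. For $k=1$, stopping means checking. The gain from continuing is
$$\begin{aligned}&2(\eta_k-f_k)\ge0&&\text{for the strong hand,}\\ &(4k+4)f_k-2\eta_k=-2(\eta_{k+2}-f_{k+2})&&\text{for the weak hand.}\end{aligned}$$
The weak hand is strong at step $k+2$, where it recovers its loss exactly. Hence every level at which a hand is weak is an optimal place to stop, and the strategies stop only at such levels.

The masses decrease geometrically or faster while the stakes grow linearly. All expectations therefore converge absolutely, and never stopping is no better. The profile is an equilibrium.

By the indifference above, we may replace folds by calls when computing its payoff:
$$V=3g_0g_1+2\sum_{k\ge1}(-1)^{k+1}g_{k-1}g_k .$$
Here $g_0g_1=9/25$, and for $k\ge2$
$$g_{k-1}g_k=\frac4{25}\cdot\frac{(2k+1)(2k-1)}{2^k\,(k+1)!}.$$
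The series $\sum_{l\ge0}(-\frac12)^l(2l-1)(2l-3)/l!$ equals $6e^{-1/2}$, and its first three terms sum to $31/8$. Thus
$$V=\frac{45}{25}+\frac{16}{25}\Big(6e^{-1/2}-\frac{31}8\Big)=\frac{96\,e^{-1/2}-17}{25}.$$

Finally, $L_R\le V\le U_R$. Both bounds are values of finite games with rational data, so they are rational. Since $V$ is irrational, the inequalities are strict. □

### 6.3 Discussion of the Results

Theorem 5.4 gives a terminating exact method for card games with an uncapped last round. One solves the sequence-form programs for $L_R$ and $U_R$, increasing $R$ until the two values agree. The final $R$ is bounded independently of the ante and of the caps in earlier rounds. On the game of Theorem 6.2 this method never terminates, and no method that returns boundedly many raises can be exact.

The results have limits. Theorem 5.4 gives no numerical value for $R_0$ and does not bound the iterations of the double-oracle algorithm. It also keeps the earlier rounds capped, whereas Bošanský et al. (2014) raise the cap in both rounds, so it accounts for only part of their observation. Theorem 5.2 concerns one round with one prescribed size for each raise.

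## 7. Conclusion

We asked whether a finite restricted game can solve poker with unlimited raises. For the last round of a game with one ranked private card per player and finitely many sizes, it can. With cyclic hand strengths, optimal play may require arbitrarily many raises. For one round with one size, the loss from keeping $R$ raises is $O(1/R^2)$ for every finite deck, and this rate is optimal.

It would be useful to find an explicit bound on $R_0$, and to extend Theorem 5.4 to hands of several cards, where one hand can exclude another. Another question is whether exact finiteness also holds in the first round of every Leduc-type game.
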